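# Learning the Generator of Underdamped Langevin Dynamics from Equilibrium Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a reversible diffusion can be learned from equilibrium samples, without forces or trajectories, through its Dirichlet form. We study the same problem for underdamped Langevin dynamics, whose generator is neither self-adjoint nor elliptic, and determine the exact minimax rates. For a periodic potential of Hölder smoothness $s>1$ in dimension $d$, the rate for a simple eigenvalue is $n^{-1/2}+n^{-(4s-2)/(4s+d)}$. The rate for the resolvent and the spectral projector is $n^{-(s-1/6)/(2s+d)}$ in operator norm. In particular, parametric accuracy requires $s\ge 1+d/4$, one derivative more than without inertia, and above this threshold our estimator is asymptotically efficient. The loss is caused by a resonance between moving particles and undetectable ripples of the potential, whose effect on the eigenvalue we compute explicitly.

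## 1 Introduction

The eigenvalues of the generator of a diffusion are its relaxation rates, and the eigenfunctions describe its slow modes. Kostic, Lounici, Halconruy, Devergne and Pontil [1] showed how to learn both, without spurious eigenvalues, from independent equilibrium samples. Their method measures errors in the energy of the process, which is an equilibrium average and does not involve the drift. They left open minimax optimality and the extension to wider classes of dynamics.

The main case not covered is underdamped Langevin dynamics, the standard model of molecular simulation. Its equilibrium law still determines the generator once the friction is known. However, its Dirichlet form involves only velocity derivatives, and there is no Rayleigh–Ritz principle. We ask how accurately equilibrium data determine such inertial dynamics.

**Related work.** Kernel estimators for reversible generators are analyzed in [1, 2], and minimax bounds for weighted Laplacians begin with [3]. The closest result is due to Chaubet and Divol [4], who found the sharp rates for overdamped generators when $s\ge2$. The method of [5] allows non-self-adjoint generators. It needs trajectories, and its guarantees assume a sectorial numerical range, which fails here. We know of no earlier minimax result for a hypoelliptic spectrum learned from equilibrium data.

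Several of our tools are borrowed. As in [4], we debias a plug-in estimator by Taylor expansion, following [6], and we truncate the higher terms hyperbolically, following [7]. The random-bump prior is also classical [6]. Lemma 1 combines velocity averaging [8] with hypoelliptic regularity [9]. Paraproducts were used for rough kinetic drifts in [10]. The mechanism behind Proposition 2 is the one behind Landau damping and stochastic acceleration [11].

**Contributions.** **1)** We prove sharp stability bounds for the kinetic spectrum under rough changes of the potential. **2)** We construct estimators attaining the rates below, without logarithmic factors. **3)** We prove matching lower bounds. **4)** We prove asymptotic efficiency for $s>1+d/4$.

| | Overdamped [4], $s\ge2$ | Underdamped, $s>1$ |
|---|---|---|
| Eigenvalue | $n^{-1/2}+n^{-\frac{4s}{4s+d}}$ | $n^{-1/2}+n^{-\frac{4s-2}{4s+d}}$ |
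| Parametric regime | $s\ge d/4$ | $s\ge 1+d/4$ |
| Spectral projector | $n^{-\frac{s+1}{2s+d}}$ (for $d\ge3$) | $n^{-\frac{s-1/6}{2s+d}}$ |

## 2 Background and the problem

**The generator.** Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carry its normalized measure $dx$, and fix a known friction $\gamma>0$. The dynamics is
$$dX_t=U_t\,dt,\qquad dU_t=-\nabla V(X_t)\,dt-\gamma U_t\,dt+\sqrt{2\gamma}\,d\mathsf w_t ,$$
where $\mathsf w$ is a Brownian motion. Its invariant density is $\rho(x)\mathsf m(v)$, with $\rho=e^{-V}$ and $\mathsf m$ the standard Gaussian density. The generator is $L_\rho=K+B_V$, where
$$K=v\cdot\nabla_x-\gamma N,\qquad N=-\Delta_v+v\cdot\nabla_v,\qquad B_W=-\nabla W\cdot\nabla_v .$$

We work in the complex space $\mathcal H=L^2(dx\otimes\mathsf m)$, whose norm $\|\cdot\|$ is equivalent to the equilibrium $L^2$ norm. We use the bilinear pairing $(w,u)=\iint wu\,\mathsf m\,dv\,dx$ and write $\top$ for transposes. For every complex $V\in C^1$, the operator $L_\rho$ has the same domain $\mathcal D$ as $K$, and its resolvent $R_\rho(z)=(z-L_\rho)^{-1}$ is compact (Appendix A). We set $e_\xi(x)=e^{i\xi\cdot x}$ and $\hat\xi=\xi/|\xi|$.

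**Energy.** For smooth $u,w$, integration by parts gives the classical identity
$$(\rho w,L_\rho u)=\iint \mathfrak e(w,u)\,\rho\,\mathsf m,\qquad \mathfrak e(w,u)=\nabla_vw\cdot\nabla_xu-\nabla_xw\cdot\nabla_vu-\gamma\nabla_vw\cdot\nabla_vu .\tag{1}$$
Like the energy in [1], this is an equilibrium average that contains no force. It is, however, neither symmetric nor coercive.

**The problem.** We observe independent positions $x_1,\dots,x_n$ with density $\rho$. Equilibrium velocities would add no information. Fix $s>1$, $A>1$ and a circle $\Gamma\subset\mathbb C$. Let $\mathcal P$ be the set of probability densities satisfying the following two conditions.

**(RD)** *Regular density.* $\|\rho\|_{C^s}\le A$ and $\rho\ge1/A$.

**(IE)** *Isolated eigenvalue.* The circle $\Gamma$ is at distance at least $1/A$ from the spectrum of $L_\rho$. It encloses exactly one eigenvalue $\lambda(\rho)$, which is algebraically simple.

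Write the spectral projector as $\Pi_\rho u=(g,u)f$, with $\|f\|=1$ and $(g,f)=1$. For a unit vector $\omega$, define the *resonance coefficient*
$$\kappa(\omega)=\int_{\mathbb T}\rho^{-2}\int_{\{v\cdot\omega=0\}}(\omega\cdot\nabla_vf)(\omega\cdot\nabla_vg)\,\mathsf m .\tag{2}$$
It is even and continuous in $\omega$ by the trace bounds in Appendix A. Only the lower bounds use the next condition.

**(ND)** *Non-degeneracy.* The set $\mathcal P$ contains all probability densities in a $C^s$ ball around some $\rho_\star$ for which $\kappa\not\equiv0$.

**Example 1 (Double well).** Let $d$ and $\gamma$ be arbitrary, and let $\rho_\star\propto e^{-t\cos2x_1}$ with $t>0$ small. There is a simple eigenvalue
$$-\gamma^{-1}+t\gamma^{-1}e^{2/\gamma^2}+o(t)$$
for which $\kappa\not\equiv0$ (Appendix B.3). When $\gamma>1$, it is the nonzero eigenvalue nearest the origin. Thus (ND) holds for a small circle $\Gamma$ around it and all large $A$.

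## 3 Stability framework

Fix $p=24d$ and $r\in(2/3,1)$ with $r\le(s+1)/3$. Let $\mathcal O$ be the set of complex functions within $C^1$ distance $\delta$ of $\mathcal P$, for a small $\delta>0$. The symbol $\lesssim$ hides constants depending only on $d,\gamma,s,A,\Gamma$ and on fixed auxiliary choices.

**Proposition 1.** *If $\delta$ and $c$ are small enough, the following hold for every $\rho\in\mathcal O$.*

*(a) For $\rho'\in\mathcal O$ and $W=\log\rho-\log\rho'$,*
$$\sup_{z\in\Gamma}\|R_{\rho'}(z)-R_\rho(z)\|\lesssim\|W\|_{L^p}^{5/6}\|\nabla W\|_{L^p}^{1/6}.$$

*(b) The map $h\mapsto\lambda(\rho+h)$ is well defined and holomorphic on $\{h\in C^1:\|h\|_{C^r}<c\}$. Its derivative is $D\lambda(\rho)h=-(g,B_{h/\rho}f)$, and on this set*
$$|D\lambda(\rho)h|\lesssim\|h\|_{H^{1/2}},\qquad|\lambda(\rho+h)-\lambda(\rho)-D\lambda(\rho)h|\lesssim\|h\|_{H^{1/2}}^2 .$$

The change in the force need not be small in (b). The next result shows that the exponent $1/2$ cannot be lowered. The leading part of the second variation is
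$$Q(h,h')=\frac1{2\pi i}\oint_\Gamma\big(g,B_{h/\rho}R_\rho(z)B_{h'/\rho}f\big)\frac{dz}{z-\lambda}.$$

**Proposition 2.** *For $\rho\in\mathcal P$, as $|\xi|\to\infty$,*
$$Q(e_{-\xi},e_\xi)+Q(e_\xi,e_{-\xi})=-2\pi|\xi|\,\kappa(\hat\xi)+o(|\xi|).$$

Informally, a particle crossing a fine ripple feels a force that averages out, unless it moves almost parallel to the crests. These resonant velocities form a layer of width $|\xi|^{-1/3}$. A small ripple of height $a$ then shifts the eigenvalue by about $a^2|\xi|$ and the eigenfunction by about $a|\xi|^{1/6}$. Without inertia, the shifts are $a^2$ and $a/|\xi|$.

## 4 Empirical estimation

Let $S_q$ be the Fourier multiplier $\varphi(\xi/q)$. Here $\varphi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $|\xi|\le1$, and vanishes on $|\xi|\ge2$. Put
$$k_0=n^{1/(2s+d)},\qquad k_1=n^{2/(4s+d)},\qquad \varepsilon_n=k_1^{1-2s}=k_1^{1+d/2}/n=n^{-\frac{4s-2}{4s+d}} .$$
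Discarding at most four points, split the sample into five equal folds with empirical measures $P_0,\dots,P_4$.

**Resolvent and projector.** Let $\hat\rho=S_{k_0}P_0$. Set $\hat R(z)=R_{\hat\rho}(z)$ and $\hat\Pi=\Pi_{\hat\rho}$. Replace either by $0$ if it is undefined or has norm above $\sqrt n$.

**Eigenvalue.** For $q\in\{k_0,2k_0,4k_0,\dots\}$, define $\Delta_{k_0}=S_{k_0}$ and $\Delta_q=S_q-S_{q/2}$ for $q>k_0$. Let $\mathcal I_j$ be the set of $j$-tuples of such levels whose decreasing rearrangement $q_1\ge\dots\ge q_j$ satisfies
$$q_1^{2/5}q_2^{3/5}\prod_{l\ge3}(q_l/k_0)\le k_1.\tag{3}$$
Let $T_j=D^j\lambda(\hat\rho)/j!$. By Proposition 1(b), $D\lambda(\rho)h=\int\psi_\rho h$, where
$$\psi_\rho=-\rho^{-1}\operatorname{div}_x\int g\,\nabla_vf\,\mathsf m\,dv .$$
Define
$$\tilde\lambda=\lambda(\hat\rho)+\int\psi_{\hat\rho}\,dP_1+\sum_{j=2}^4\sum_{\mathbf q\in\mathcal I_j}T_j\big(\Delta_{q_1}(P_1-\hat\rho),\dots,\Delta_{q_j}(P_j-\hat\rho)\big).\tag{4}$$
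Project $\tilde\lambda$ onto the disc bounded by $\Gamma$, using the centre if (4) is undefined. The estimator $\hat\lambda$ is the average of this quantity over the five cyclic permutations of the folds.

For smooth $\rho$, identity (1) gives $\psi_\rho=\int[\mathfrak e(g/\rho,f)-\lambda gf/\rho]\,\mathsf m\,dv$. The first correction in (4) is therefore an empirical energy in the sense of [1]. The higher corrections account for ripples that the pilot $\hat\rho$ does not resolve.

## 5 Spectral learning bounds

All statements are for large $n$, and infima range over all estimators.

**Theorem 1 (Eigenvalues).** *Let $d\ge1$, $\gamma>0$ and $s>1$.*

*(i) The estimator $\hat\lambda$ satisfies*
$$\sup_{\rho\in\mathcal P}\big(\mathbb E|\hat\lambda-\lambda(\rho)|^2\big)^{1/2}\lesssim n^{-1/2}+n^{-\frac{4s-2}{4s+d}} .$$

*(ii) If $s>1+d/4$, then for every $\rho\in\mathcal P$,*
$$\hat\lambda-\lambda(\rho)=\frac1n\sum_{i=1}^n\psi_\rho(x_i)+o_P(n^{-1/2}),$$
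*where $\psi_\rho\in L^2$ and $\int\psi_\rho\rho=0$.*

*(iii) Under (ND),*
$$\inf_{\check\lambda}\sup_{\rho\in\mathcal P}\big(\mathbb E|\check\lambda-\lambda(\rho)|^2\big)^{1/2}\gtrsim n^{-1/2}+n^{-\frac{4s-2}{4s+d}} .$$

Since $\psi_\rho$ is the gradient of $\lambda$, part (ii) makes $\hat\lambda$ asymptotically normal, and efficient at interior points of $\mathcal P$ [12, Lemma 25.23].

**Theorem 2 (Resolvent and eigenfunctions).** *For every $z\in\Gamma$,*
$$\sup_{\rho\in\mathcal P}\Big(\mathbb E\|\hat R(z)-R_\rho(z)\|^2+\mathbb E\|\hat\Pi-\Pi_\rho\|^2\Big)^{1/2}\lesssim n^{-\frac{s-1/6}{2s+d}} .$$
*Under (ND), the minimax risk of each of the two problems is of this order.*

The lower bounds hold on every fixed $C^s$ neighbourhood of $\rho_\star$. Since the resolvents converge in operator norm, the eigenvalues of $L_{\hat\rho}$ converge locally, with multiplicity, to those of $L_\rho$. No spurious eigenvalue persists in a bounded region.

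*Proof sketch.* Cauchy's formula turns Proposition 1(b) into two bounds on $T_j$. One controls the bias of the terms dropped by (3), and the other controls the variance of the terms kept. For the lower bound, random ripples of frequency $k_1$ and height $k_1^{-s}$ cannot be reliably detected. By Proposition 2, they nevertheless shift the eigenvalue by order $k_1^{1-2s}$. Complete proofs are in Appendices C and D. ∎

## 6 Conclusion

Equilibrium samples determine the spectrum of underdamped Langevin dynamics, and the statistical cost of inertia can be computed exactly. The results concern periodic potentials, fixed friction and known smoothness. Unlike the bounds in [1], they depend explicitly on the dimension, which the lower bounds show to be unavoidable on Hölder classes. The range $s\le1$ and the crossover as $\gamma\to\infty$ remain open.

# Supplementary Material

## A Background

Let $\mathsf H^b$ be the space of functions of $v$ with norm $|u|_b=\|(1+N)^{b/2}u\|_{L^2(\mathsf m)}$. We use three standard facts about the harmonic oscillator.

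- Both $\nabla_v$ and $\nabla_v^*=v-\nabla_v$ map $\mathsf H^{b+1}$ boundedly to $\mathsf H^b$.
- $|u|_2\lesssim\sum_{j\le2}|\nabla_v^ju|_0$.
- The map $u\mapsto\sqrt{\mathsf m}\,u$ is bounded from $\mathsf H^{3/4}$ to $H^{3/4}(\mathbb R^d)$.

By the last fact and the trace theorem, the integral of $\alpha\beta\mathsf m$ over any hyperplane is $O(|\alpha|_{3/4}|\beta|_{3/4})$. By density, it depends continuously on the hyperplane.

Let $1/\bar p=1/2-1/p$. Define the following spaces of vector-valued functions of $x$:
$$\begin{aligned}\mathcal X&=L^2(\mathsf H^1)\cap H^{1/3}(\mathsf H^0)\cap H^{1/2}(\mathsf H^{-3/4}),\\ \mathcal Y&=C^{3/5}(\mathsf H^0)\cap C(\mathsf H^{7/4}),\\ \mathcal Z&=H^{5/6}(\mathsf H^{-3/4})\cap L^{\bar p}(\mathsf H^{7/4}).\end{aligned}$$
Then $\mathcal X^*=L^2(\mathsf H^{-1})+H^{-1/3}(\mathsf H^0)+H^{-1/2}(\mathsf H^{3/4})$. All these spaces are invariant under $Ju(x,v)=u(x,-v)$.

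The operator $K$ is the direct sum over $\xi\in\mathbb Z^d$ of the maximal dissipative operators $K_\xi=iv\cdot\xi-\gamma N$, each with domain $\mathsf H^2$. We give $\mathcal D$ the graph norm and set $R_K=(1-K)^{-1}$.

**Lemma 1.** *The operator $R_K$ is bounded from $\mathcal X^*$ to $\mathcal X$, and $\mathcal D\subset H^{1/3}(\mathsf H^1)\cap H^{5/6}(\mathsf H^{-3/4})$.*

*Proof.* We bound each block uniformly. The block $\xi=0$ is immediate. Otherwise, rotate $v$ so that $v\cdot\xi=kv_1$ with $k\ge1$.

Let $w(\eta)$ be the unitary Fourier transform of $\sqrt{\mathsf m}\,u$. Then $1-K_\xi$ becomes $\mathcal A=1+\gamma N+k\partial_{\eta_1}$, and $|u|_1\asymp\|w\|+\|\eta w\|+\|\nabla w\|$. With $\langle t\rangle=(1+t^2)^{1/2}$, set
$$\theta(\eta_1)=\int_{\eta_1}^\infty\langle t\rangle^{-3/2}dt+\operatorname{arccot}(k^{-1/3}\eta_1).$$
Both $\theta$ and $\theta'$ are bounded uniformly in $k$, so $|\langle(1+\gamma N)w,\theta w\rangle|\lesssim|u|_1^2$. Also $\operatorname{Re}\langle\mathcal Aw,w\rangle\gtrsim|u|_1^2$, and integration by parts gives
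$$2\operatorname{Re}\langle k\partial_{\eta_1}w,\theta w\rangle=\int\big(k\langle\eta_1\rangle^{-3/2}+k^{2/3}\langle k^{-1/3}\eta_1\rangle^{-2}\big)|w|^2 .$$
Since $\eta_1^2+k^{2/3}\langle k^{-1/3}\eta_1\rangle^{-2}\ge k^{2/3}$, a large constant $C$ yields
$$\operatorname{Re}\langle\mathcal Aw,(C+\theta)w\rangle\gtrsim|u|_1^2+k^{2/3}|u|_0^2+k\|\langle\eta_1\rangle^{-3/4}w\|^2=:\|u\|_\sharp^2 .$$
Multiplication by $C+\theta$ is bounded for $\|\cdot\|_\sharp$. Hence $\|u\|_\sharp$ is bounded by a constant times the dual norm of $(1-K_\xi)u$.

The third fact above gives, by duality, $|u|_{-3/4}\lesssim\|\langle\eta_1\rangle^{-3/4}w\|$. So $\|\cdot\|_\sharp$ dominates the block norm of $\mathcal X$, which proves the first claim. For the second, note that $(1-\Delta_x)^{1/6}$ commutes with $R_K$ and maps $\mathcal H$ into $\mathcal X^*$. ∎

In particular, $\mathcal D$ embeds compactly in $\mathcal H$. Since $\gamma\|\nabla_vu\|^2\le\|Ku\|\|u\|$, the operator $B_V$ has $K$-bound zero for every complex $V\in C^1$. Thus $K+B_V$ has domain $\mathcal D$ and compact resolvent. The same argument applies to $K^\top=JKJ$ and $B_V^\top=-\nabla V\cdot\nabla_v^*$, so the transpose has domain $J\mathcal D$.

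**Lemma 2.** *We have $\mathcal D\subset\mathcal Z$. If $(K+B_V)f=\lambda f$, then $\|f\|_{\mathcal Y}\le C\|f\|$, uniformly for bounded $|\lambda|$ and $\|\nabla V\|_\infty$.*

*Proof.* Let $E_a=L^2(\mathsf m;L^a(\mathbb T))$ for $a\ge2$. By Minkowski's inequality, $E_a\subset L^a(\mathsf H^0)$. The free process gives
$$e^{tK}u(x,v)=\mathbb E\,u\big(x+\gamma^{-1}(1-e^{-\gamma t})v+G_1,\ e^{-\gamma t}v+G_2\big).$$
The vector $(t^{-3/2}G_1,t^{-1/2}G_2)$ is a centred Gaussian whose covariance is bounded above and below for $0<t\le1$.

Put the derivatives on its density, condition on $G_2$, and apply Young's inequality in $x$. For $0\le1/a-1/a'\le1/p$, the last step costs at most $t^{-3d/(2p)}=t^{-1/16}$. Therefore
$$\|\nabla_x^i\nabla_v^je^{tK}u(\cdot,v)\|_{L^{a'}}\lesssim t^{-\frac{3i}2-\frac j2-\frac1{16}}\,\mathbb E\Big[(1+|t^{-1/2}G_2|)^{i+j}\|u(\cdot,e^{-\gamma t}v+G_2)\|_{L^a}\Big].$$
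Cauchy–Schwarz and the invariance of $\mathsf m$ now give
$$\|\nabla_x^i\nabla_v^je^{tK}\|_{E_a\to E_{a'}}\lesssim t^{-\frac{3i}2-\frac j2-\frac1{16}},\qquad 0<t\le1 .$$
The semigroup is also a contraction on each $E_a$. Interpolate these bounds and integrate against $e^{-t}dt$. The exponents $\frac12+\frac1{16}$, $\frac78+\frac1{16}$ and $\frac9{10}+\frac1{16}$ are all below $1$, so the following maps are bounded:
$$R_K,\ \nabla_vR_K:E_a\to E_{a'},\qquad R_K:\mathcal H\to L^{\bar p}(\mathsf H^{7/4}),\qquad R_K:E_\infty\to\mathcal Y .$$
The second bound and Lemma 1 give $\mathcal D\subset\mathcal Z$.

An eigenfunction satisfies $f=R_K((1-\lambda)f+B_Vf)$. Applying the first bound $12d$ times places $f$ and $\nabla_vf$ in $E_\infty$. The third bound then places $f$ in $\mathcal Y$. ∎

**Lemma 3.** *For complex $W\in C^1$:*

*(a) $\|B_W\|_{\mathcal X\to\mathcal X^*}\lesssim\|W\|_{C^r}$.*

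*(b) $|(w,B_Wu)|\lesssim\|W\|_{L^p}^{5/6}\|\nabla W\|_{L^p}^{1/6}\|u\|_{\mathcal Z}\|w\|_{\mathcal Z}$.*

*(c) $\|B_Wu\|_{\mathcal X^*}+\|B_W^\top u\|_{\mathcal X^*}\lesssim\|W\|_{H^{1/2}}\|u\|_{C(\mathsf H^{7/4})}+\|W\|_{H^{9/20}}\|u\|_{\mathcal Y}$.*

*(d) $\|Wu\|_{\mathcal X}\lesssim\|W\|_{H^{1/2}}\|u\|_{\mathcal Y}$.*

*Proof.* Decompose $W=\sum_qW_q$ over $q=1,2,4,\dots$, so that $\nabla W_q$ has frequencies in $q/2\le|\xi|\le2q$. For each $q$, write $u^-=S_{q/16}u$ and $u^+=u-u^-$. The frequency supports give $(w^-,B_{W_q}u^-)=0$. Hence
$$(w,B_{W_q}u)=(w^+,B_{W_q}u)+(B_{W_q}^\top w^-,u^+).$$

For (a), measure the high-frequency factor of each term in $H^{1/3}(\mathsf H^0)$ and the other factor in $L^2(\mathsf H^1)$. This gives the constant $q^{-1/3}\|\nabla W_q\|_\infty\lesssim q^{2/3-r}\|W\|_{C^r}$, which is summable.

For (b), use $H^{5/6}(\mathsf H^{-3/4})$ and $L^{\bar p}(\mathsf H^{7/4})$ instead. The constant is $q^{-5/6}\min(q\|W\|_{L^p},\|\nabla W\|_{L^p})$, and summing over $q$ proves the claim.

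For (c), the functions $B_{W_q}u^-$ have frequencies of order $q$ and are almost orthogonal. Their sum is therefore bounded in $H^{-1/2}(\mathsf H^{3/4})$ by the first term of (c). Next, $\sup_x|u^+|_0\lesssim q^{-3/5}\|u\|_{\mathcal Y}$, so
$$\|B_{W_q}u^+\|_{L^2(\mathsf H^{-1})}\lesssim q^{2/5}\|W_q\|_{L^2}\|u\|_{\mathcal Y}.$$
These bounds sum to the second term. The transpose is treated identically.

For (d), the bound in $L^2(\mathsf H^1)$ is immediate. Let $\tau_y$ denote translation in $x$. Then
$$\|\tau_y(Wu)-Wu\|\lesssim\big(\|\tau_yW-W\|_{L^2}+|y|^{3/5}\|W\|_{L^2}\big)\|u\|_{\mathcal Y}.$$
Squaring and integrating against $|y|^{-d-1}dy$ bounds $Wu$ in $H^{1/2}(\mathsf H^0)$. ∎

## B Stability framework

### B.1 Proof of Proposition 1

*Uniform bounds.* The closure of $\mathcal P$ in $C^1$ is compact. Convergence in $C^1$ implies norm convergence of resolvents, so (IE) persists on the closure. For small $\delta$, the operator $R=R_\rho(z):\mathcal H\to\mathcal D$ is therefore bounded uniformly over $\rho\in\mathcal O$ and $z\in\Gamma$. The same holds for $R^\top:\mathcal H\to J\mathcal D$, and $\Pi_\rho$ has rank one and bounded norm. The identity
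$$R=R_K+R(1-z+B_V)R_K\tag{5}$$
and Lemma 1 show that $R:\mathcal X^*\to\mathcal X$ is uniformly bounded.

By (1), $L_\rho$ is symmetric for the bilinear form $[w,u]=(\rho Jw,u)$, and hence so is $\Pi_\rho$. This gives $\rho Jf=[f,f]g$. Since $\|g\|=\|\Pi_\rho\|\lesssim1$, we have $|[f,f]|\gtrsim1$. Lemma 2 then yields
$$\|f\|_{\mathcal Y}+\|g\|_{\mathcal Y}\lesssim1 .$$

*Part (a).* We have $(w,(R_{\rho'}-R_\rho)u)=(R_{\rho'}^\top w,B_WR_\rho u)$. Apply Lemmas 2 and 3(b).

*Part (b).* Put $u=h/\rho$ and $W=-\log(1+u)$. The $C^r$ and $H^{1/2}$ norms of $W$ and of $u/(1+u)$ are at most a constant times those of $h$.

For small $c$, Lemma 3(a) gives $\|RB_W\|_{\mathcal X\to\mathcal X}\le1/2$. Thus $z-L_{\rho+h}$ is injective, and hence invertible, for $z\in\Gamma$. Its inverse $R'$ is uniformly bounded from $\mathcal X^*$ to $\mathcal X$. The admissible set of $h$ is convex, so the projector keeps rank one, and $\lambda'=\lambda(\rho+h)$ is holomorphic.

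Iterating the resolvent identity gives
$$(g,R'f)=\frac1{z-\lambda}+\frac{(g,B_Wf)+F(z)}{(z-\lambda)^2},\qquad F(z)=(B_W^\top g,R'B_Wf).$$
By Lemma 3(c), $|(g,B_Wf)|\lesssim\|W\|_{H^{1/2}}$ and $|F|\lesssim\|W\|_{H^{1/2}}^2$. Moreover, $\lambda'-\lambda$ is the ratio of $\oint(z-\lambda)(g,R'f)\,dz$ to $\oint(g,R'f)\,dz$. Using $\|R'-R\|_{\mathcal X^*\to\mathcal X}\lesssim\|W\|_{C^r}$, we obtain
$$\lambda'-\lambda=(g,B_Wf)+\frac1{2\pi i}\oint_\Gamma\frac{(g,B_WRB_Wf)}{z-\lambda}\,dz+O\big(\|W\|_{H^{1/2}}^2\|W\|_{C^r}\big).\tag{6}$$
Finally,
$$(g,B_Wf)=-(g,B_uf)+\big(\tfrac u{1+u}\,g,\ B_uf\big).$$
The last term is $O(\|h\|_{H^{1/2}}^2)$ by Lemma 3(c,d). ∎

### B.2 Proof of Proposition 2

By compactness of the sphere, we may assume $\hat\xi\to\omega$.

*One block.* By Lemma 1, the forms $|\xi|(\beta,(1-K_\xi)^{-1}\alpha)$ are uniformly bounded on $\mathsf H^{3/4}\times\mathsf H^{3/4}$. We claim that they converge to a form $I_\omega$ satisfying
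$$I_\omega(\beta,\alpha)+I_{-\omega}(\beta,\alpha)=2\pi\int_{\{v\cdot\omega=0\}}\alpha\beta\,\mathsf m .\tag{7}$$
By density, it suffices to take $\alpha=e^{ia\cdot v}$ and $\beta=e^{ib\cdot v}$. Let $U$ be the stationary Ornstein–Uhlenbeck process with generator $-\gamma N$. The form equals
$$|\xi|\int_0^\infty e^{-t}\exp\Big(-\tfrac12\operatorname{Var}\Big[b\cdot U_0+a\cdot U_t+\xi\cdot\int_0^tU\Big]\Big)\,dt .$$
Substitute $t=\tau/|\xi|$. The variance tends to $|a+b+\tau\omega|^2$ and is at least $c\min(\tau^2,\tau)-C$. Dominated convergence gives $I_\omega=\int_0^\infty(\beta,e^{i\tau\omega\cdot v}\alpha)\,d\tau$, and Fourier inversion gives (7).

*Reduction to blocks.* Put $f'=f/\rho$ and $g'=g/\rho$, both in $\mathcal Y$. Differentiating $1/\rho$ produces terms bounded in $\mathcal H$. So Lemma 3(c) gives
$$(g,B_{e_{-\xi}/\rho}RB_{e_\xi/\rho}f)=(B_{e_{-\xi}}^\top g',RB_{e_\xi}f')+O(|\xi|^{1/2}).$$
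Approximate $f'$ and $g'$ in $C(\mathsf H^{7/4})$ by trigonometric polynomials in $x$. By Lemma 3(c), the error is an arbitrarily small multiple of $|\xi|$, plus $o(|\xi|)$. We may thus assume that $f'$ and $g'$ are such polynomials, with coefficients $f'_\zeta$ and $g'_\zeta$.

Then $B_{e_{-\xi}}^\top g'$ is $O(|\xi|^{1/6})$ in $H^{-5/6}(\mathsf H^{3/4})$. By (5), $(R-R_K)B_{e_\xi}f'$ is $O(|\xi|^{1/2})$ in $\mathcal D$. Replacing $R$ by $R_K$ therefore costs $O(|\xi|^{2/3})$, uniformly in $z$. What remains is the finite sum
$$|\xi|^2\sum_\zeta\big(\hat\xi\cdot\nabla_v^*g'_{-\zeta},\ (1-K_{\xi+\zeta})^{-1}\,\hat\xi\cdot\nabla_vf'_\zeta\big).$$
Add the same expression for $-\xi$ and apply (7). On the hyperplane we have $\omega\cdot\nabla_v^*=-\omega\cdot\nabla_v$, so the result is $-2\pi|\xi|\kappa(\omega)+o(|\xi|)$. ∎

### B.3 Verification of Example 1

Completing the square in the harmonic oscillator shows that $K_\xi$ has eigenvalues $-|\xi|^2/\gamma-\gamma m$ for $m=0,1,\dots$, with the algebraic multiplicities of $N$ (see [13]). Hence $-1/\gamma$ is a semisimple eigenvalue of $K$. Its eigenspace is spanned by the functions $e^{\pm i(x_j+v_j/\gamma)}$ and possibly some functions of $v$ alone. Let $\Pi$ be its projector.

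The operator $B=B_{\cos2x_1}$ shifts the first frequency by $\pm2$. So $\Pi B$ annihilates all these eigenfunctions except $f_\pm=e^{\pm i(x_1+v_1/\gamma)}$. At $\rho=1$ we have $[f_+,f_-]=e^{-2/\gamma^2}$ and $[f_\pm,Bf_\pm]=-1/\gamma$. Therefore
$$\Pi Bf_\pm=-\gamma^{-1}e^{2/\gamma^2}f_\mp .$$
First-order perturbation theory [14, §II.2.3] gives the stated simple eigenvalue. Its eigenfunction converges, as $t\to0$, to a multiple of $\phi=\sin(x_1+v_1/\gamma)$.

By the eigenvalue equation, this convergence holds in $\mathcal D\subset L^2(\mathsf H^{7/4})$, so (2) passes to the limit. On $v_1=0$ we have $\partial_{v_1}\phi\,\partial_{v_1}(J\phi)=-\gamma^{-2}\cos^2x_1$. Hence $\kappa$ is nonzero in the first coordinate direction for small $t$. ∎

## C Learning bounds

### C.1 Derivatives of the eigenvalue

Fix $s'$ with $1<s'<\min(s,3/2)$.

**Lemma 4.** *Let $\rho$ be within $C^1$ distance $\delta/2$ of $\mathcal P$, and let $2\le j\le4$. Then*
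$$|D^j\lambda(\rho)[h_1,\dots,h_j]|\lesssim\|h_1\|_{H^{1/2}}\|h_2\|_{H^{1/2}}\prod_{l\ge3}\|h_l\|_{C^1}.\tag{8}$$
*If $h_l$ has frequencies at most $2q_l$, with $q_1\ge\dots\ge q_j\ge1$, then also*
$$|D^j\lambda(\rho)[h_1,\dots,h_j]|\lesssim q_j^{1-2r}\prod_{l}q_l^r\|h_l\|_\infty .\tag{9}$$
*If moreover $\|\rho\|_{C^{s'}}\lesssim1$, then $\|\psi_\rho\|_{H^t}\lesssim1$ for $0\le t<s'-1$.*

*Proof.* Proposition 1(b) and polarization give (8) for $j=2$ throughout $\mathcal O$. Cauchy's formula in the remaining directions gives (8) for $j>2$.

For (9), take $h=\sum t_lh_l$ with $|t_l|\le c'/(q_l^r\|h_l\|_\infty)$ and $c'$ small. Then $\|h\|_{C^r}<c$ and $\|h\|_{H^{1/2}}^2\lesssim q_j^{1-2r}$. Apply Cauchy's formula to the coefficient of $t_1\cdots t_j$ in the remainder of Proposition 1(b).

For the last claim, (8) implies that, for $\rho'$ near $\rho$ in $C^1$,
$$\|\psi_{\rho'}-\psi_\rho\|_{H^{-1/2}}\lesssim\|\rho'-\rho\|_{H^{1/2}}.\tag{10}$$
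The eigenvalue is invariant under translations, so $\psi_{\tau_y\rho}=\tau_y\psi_\rho$. For small $y$, it follows that $\|\tau_y\psi_\rho-\psi_\rho\|_{H^{-1/2}}\lesssim|y|^{s'-1/2}$. Taking $y$ of length $c/q$ along each axis gives
$$\sum_{q\le|\xi|<2q}|\hat\psi_\rho(\xi)|^2\lesssim q^{2-2s'}.$$
The zero mode is bounded by Proposition 1(b). ∎

### C.2 The pilot and the upper bound in Theorem 2

The pointwise variance of $\hat\rho$ is $O(k_0^d/n)=O(k_0^{-2s})$. By Rosenthal's inequality,
$$M=1+k_0^s\|\hat\rho-S_{k_0}\rho\|_{L^p}\quad\text{satisfies}\quad\mathbb EM^p\lesssim1 .$$
Fix a sufficiently small $\nu>0$. Bernstein's inequality on a fine grid shows that $\|\hat\rho-S_{k_0}\rho\|_\infty\le n^\nu k_0^{-s}$ with probability $1-O(n^{-3})$. Our estimators are truncated, so the complementary event is negligible.

From now on, condition on a pilot in this event. Put $h=\rho-\hat\rho$ and $h_q=\Delta_qh$. The noise in $\hat\rho$ has frequencies at most $2k_0$, so
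$$\|h_q\|_{L^p}\lesssim Mq^{-s},\qquad\|h_q\|_\infty\lesssim n^\nu q^{-s}.\tag{11}$$
In particular $\|h\|_{C^{s'}}\to0$, and Lemma 4 applies at $\hat\rho$. Also $\|h\|_{L^p}\lesssim Mk_0^{-s}$ and $\|\nabla h\|_{L^p}\lesssim Mk_0^{1-s}$. Proposition 1(a) then gives
$$\sup_{z\in\Gamma}\|\hat R(z)-R_\rho(z)\|\lesssim Mk_0^{1/6-s}.$$
Integrating over $\Gamma$ gives the same bound for the projector. ∎

### C.3 Bounding the bias

The folds are independent and $\int\psi_{\hat\rho}\hat\rho=0$. So the conditional mean of (4) is the fourth-order Taylor expansion of $\lambda(\hat\rho+h)$, with the tuples outside $\mathcal I_j$ removed.

Put $a=(2s-1)/3$, so that $\varepsilon_n=k_1^{-3a}$ and $s-r\ge a$. Since $k_0^2/k_1$ is a positive power of $n$, the quantity
$$b_n=(k_1^2k_0^2)^{-a}=\varepsilon_n(k_0^2/k_1)^{-a}$$
is polynomially smaller than $\varepsilon_n$.

*Taylor remainder.* Apply Cauchy's estimate to $t\mapsto\lambda(\hat\rho+th)$ on $|t|<c/\|h\|_{C^r}$, using Proposition 1(b). The remainder after order four is at most a constant times
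$$\|h\|_{H^{1/2}}^2\|h\|_{C^r}^3\lesssim n^{5\nu}k_0^{-6a}\le n^{5\nu}b_n=o(\varepsilon_n).$$

*Order two.* Write $q_1=2^lq_2$ with $l\ge0$. A dropped pair has $q_2>2^{-2l/5}k_1$, and hence $q_1q_2>2^{l/5}k_1^2$. By (8) and (11), it contributes $O(M^2(q_1q_2)^{1/2-s})$. Summing the geometric series in $q_2$ and then in $l$ gives $O(M^2\varepsilon_n)$.

*Orders three and four.* The right side of (9) increases with $r$, so we may evaluate it at $r=(s+1)/3$. A tuple then contributes $O(n^{4\nu}\Theta^{-a})$, where $\Theta=q_j\prod_lq_l$.

Let $\bar q=\sqrt{q_1q_2}\ge q_1^{2/5}q_2^{3/5}$. If the tuple is dropped, then
$$\begin{aligned}\Theta&=(\bar qq_3)^2>k_1^2k_0^2&&\text{for }j=3,\\ \Theta&=(\bar qq_3q_4)(\bar qq_4)>k_1k_0^4\ge k_1^2k_0^2&&\text{for }j=4 .\end{aligned}$$
There are $O(m^3)$ tuples with $2^m\le\Theta<2^{m+1}$. The total is therefore $O(n^{4\nu}b_n\log^3n)=o(\varepsilon_n)$.

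### C.4 Bounding the variance

Fix a kept tuple. By symmetry of $T_j$, order it decreasingly. Its $l$-th argument in (4) is $h_{q_l}+\zeta_l$, where the $\zeta_l$ are independent and centred. The covariance of $\zeta_l$ is at most $C/n$ times the identity on the real trigonometric polynomials of frequency at most $2q_l$, with the $L^2$ inner product.

Expand the fluctuation according to the nonempty set $S$ of slots that contain a $\zeta_l$. The second moment of each term depends only on the covariances and is monotone in them. We may therefore replace $\zeta_l$ by $Cn^{-1/2}\mathsf G_l$, where the $\mathsf G_l$ are independent standard Gaussian vectors in these spaces. They satisfy
$$\mathbb E\|\mathsf G_l\|_{L^2}^2\lesssim q_l^d,\qquad\mathbb E\|\mathsf G_l\|_\infty^2\lesssim q_l^d\log n .$$

Let $i=\min S$. Apply (8) with slot $i$ as one of the two $H^{1/2}$ slots, and integrate over $\mathsf G_i$ first. The variance of a linear form of $\mathsf G_i$ is comparable to its squared dual norm. So this slot costs only $q_i^{1/2}n^{-1/2}$, with no factor $q_i^{d/2}$. For the deterministic slots, recall (11) and note that $q^{-s}\le(q^d/n)^{1/2}$ for $q\ge k_0$.

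*Order two.* If $i=1$, the standard deviation is $O(Mq_1^{1/2}q_2^{(1+d)/2}/n)$. Sum this over $q_1=2^lq_2$ and $q_2\le2^{-2l/5}k_1$. The result is at most a constant times
$$M\varepsilon_n\sum_{l\ge0}2^{l(1/10-d/5)}\lesssim M\varepsilon_n .$$
If $i=2$, the standard deviation is $O(Mq_1^{1/2-s}q_2^{1/2}n^{-1/2})$. These terms sum to $O(Mk_0^{1-s}n^{-1/2})$.

*Orders three and four.* A slot measured in $C^1$ costs $O(n^\nu w_q)$, where
$$w_q=q^{1+d/2}n^{-1/2}=k_0^{1-s}(q/k_0)^{1+d/2}.$$
If $i=1$, measure slots 1 and 2 in $H^{1/2}$. We have $q_1^{1/2}q_2^{(1+d)/2}\le(q_1^{2/5}q_2^{3/5})^{1+d/2}$. By (3), the standard deviation is at most a constant times
$$n^{4\nu}\,\frac{q_1^{1/2}q_2^{(1+d)/2}}n\prod_{l\ge3}w_{q_l}\le n^{4\nu}k_0^{1-s}\varepsilon_n .$$
If $i\ge2$, measure slots 1 and $i$ in $H^{1/2}$. By (3), the product $\prod_{l>i}w_{q_l}$ is either empty or at most $n^{-1/2}k_1^{1+d/2}$. The bound becomes
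$$n^{4\nu}q_1^{1/2-s}q_i^{1/2}n^{-1/2}\prod_{1<l<i}q_l^{1-s}\prod_{l>i}w_{q_l}\le n^{4\nu}k_0^{1-s}(n^{-1/2}+\varepsilon_n).$$
There are $O(\log^4n)$ kept tuples. Since $s>1$ and $\nu$ is small, their total is $o(n^{-1/2}+\varepsilon_n)$.

### C.5 Proof of Theorem 1(i) and (ii)

Sections C.3 and C.4 show that
$$\tilde\lambda-\lambda(\rho)=\int\psi_{\hat\rho}\,d(P_1-\rho)+\mathrm{Rem},$$
where $\mathrm{Rem}$ has root mean square $O(\varepsilon_n)+o(n^{-1/2})$ on the good event. By Lemma 4, the first term has conditional variance $O(1/n)$. Projection onto the disc and averaging preserve the risk bound, which proves (i).

If $s>1+d/4$, then $\varepsilon_n=o(n^{-1/2})$. Interpolating (10) with the $H^t$ bound of Lemma 4 gives $\|\psi_{\hat\rho}-\psi_\rho\|_{L^2}\to0$. Replacing $\psi_{\hat\rho}$ by $\psi_\rho$ therefore costs $o_P(n^{-1/2})$. The projection is inactive with probability tending to one, and averaging over the five folds proves (ii). ∎

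## D Lower bounds

Write $\rho=\rho_\star$, and let $f,g,\lambda,\kappa$ refer to this density.

### D.1 The prior

Choose a real $b\in C_c^\infty((0,2\pi)^d)$ with $\int b=0$ and
$$I_b=\int|\zeta|\,|\hat b(\zeta)|^2\kappa(\hat\zeta)\,d\zeta\ne0,\qquad\text{where }\hat b(\zeta)=(2\pi)^{-d}\int_{\mathbb R^d}b\,e^{-i\zeta\cdot x}.$$
To find one, pick $\omega_0$ with $\kappa(\omega_0)\neq0$ and a nonzero bump $b_0$. Then $b=\omega_0\cdot\nabla(b_0\sin(\ell\omega_0\cdot x))$ works for large $\ell$, because $|\hat b|^2$ concentrates near $\pm\ell\omega_0$.

Let $k$ be a large integer, $y$ a uniform point of $\mathbb T$, and $\sigma_m$ independent uniform signs for $m\in\{0,\dots,k-1\}^d$. Define, periodically,
$$h=\sum_m\sigma_mh_m,\qquad h_m(x)=c_0k^{-s}\,b\big(k(x-y)-2\pi m\big).$$
The $h_m$ have disjoint supports and zero integrals, and $\|h\|_{C^s}\lesssim c_0$. Hence $\rho+h\in\mathcal P$ for a small fixed $c_0$. The random shift makes distinct Fourier coefficients orthogonal, and
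$$\mathbb E|\hat h(\xi)|^2=c_0^2k^{-2s-d}|\hat b(\xi/k)|^2.\tag{12}$$
The potential changes by $W=-\log(1+h/\rho)$, which satisfies
$$\|W+h/\rho\|_\infty\lesssim k^{-2s},\qquad\|\nabla(W+h/\rho)\|_\infty\lesssim k^{1-2s}.\tag{13}$$

### D.2 Proof of Theorem 1(iii)

By (13), $\|W+h/\rho\|_{H^{1/2}}\lesssim k^{1/2-2s}$. So (6) and Lemma 3(c) give, uniformly over the prior,
$$\lambda(\rho+h)-\lambda=D\lambda(\rho)h+Q(h,h)+o(k^{1-2s}).$$
The linear term has mean zero. By (12), Proposition 2 and a Riemann sum,
$$\mathbb E\,\lambda(\rho+h)-\lambda=\big(-\pi c_0^2I_b+o(1)\big)k^{1-2s}.\tag{14}$$

Take $k=\lceil k_1\rceil$. Let $\Lambda$ be the likelihood ratio of the prior mixture with respect to $\rho^{\otimes n}$, and put $a_m=\int h_m^2/\rho\lesssim k^{-2s-d}$. Let $\sigma'$ be an independent copy of $\sigma$. Jensen's inequality in $y$ gives
$$\mathbb E_\rho\Lambda^2\le\mathbb E\Big(1+\sum_m\sigma_m\sigma'_ma_m\Big)^n\le\mathbb E\prod_m\cosh(na_m)\le\exp(Cn^2k^{-4s-d})\lesssim1 .$$
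If $\check\lambda$ has maximal root mean square error $\mathcal R$, then
$$|\mathbb E\,\lambda(\rho+h)-\lambda|\le\mathbb E|\lambda(\rho+h)-\check\lambda|+\mathbb E_\rho\big[\Lambda|\check\lambda-\lambda|\big]\lesssim\mathcal R .$$
Together with (14), this gives $\mathcal R\gtrsim\varepsilon_n$.

By (14), there is also a fixed $h$ with $\lambda(\rho+h)\ne\lambda$. Divide the segment from $\rho$ to $\rho+h$ into $\lceil\sqrt n\rceil$ equal parts. Across one part the eigenvalue changes by at least $cn^{-1/2}$, while the sample laws at its endpoints have bounded $\chi^2$ divergence. The same inequality gives $\mathcal R\gtrsim n^{-1/2}$. ∎

### D.3 The lower bounds in Theorem 2

*Linearization.* For $z\in\Gamma$,
$$R_{\rho+h}-R_\rho-R_\rho B_WR_\rho=(R_{\rho+h}-R_\rho)B_WR_\rho .$$
By Proposition 1(a), the right side has norm $O(k^{1/6-s}k^{1-s})$. By Lemma 3(b) and (13), replacing $W$ by $-h/\rho$ on the left costs $O(k^{1/6-2s})$. Thus
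$$R_{\rho+h}=R_\rho-R_\rho B_{h/\rho}R_\rho+o(k^{1/6-s}).$$

For the resolvent, apply this to the fixed vector $(z-L_\rho)v_1$. For the projector, integrate over $\Gamma$ and apply it to $f$. In each case, an operator estimator yields an estimator of $Th\in\mathcal H$, up to an error $o(k^{1/6-s})$. The linear map $T$ satisfies, respectively,
$$(z-L_\rho)Th=-B_{h/\rho}v_1,\qquad(\lambda-L_\rho)Th=-(1-\Pi_\rho)B_{h/\rho}f .$$

*Size of the response.* Let $(\mu,\phi)$ be $(z,v_1)$ in the first case and $(\lambda,f)$ in the second. By Proposition 1(b), we have in $\mathcal H$
$$(\mu-L_\rho)Te_\xi=ie_\xi\,\xi\cdot\nabla_v\phi/\rho+O(|\xi|^{1/2}).$$
There is a $\beta\in C_c^\infty(\mathbb T\times\mathbb R^d)$ such that
$$\Xi(\omega)=\int_{\mathbb T}\rho^{-1}\int_{\{v\cdot\omega=0\}}\beta\,(\omega\cdot\nabla_v\phi)\,\mathsf m$$
is bounded away from zero on an open set of directions. This is clear for $\phi=v_1$, and it follows from $\kappa\not\equiv0$ for $\phi=f$.

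Fix $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi=1$, and put $\Psi=e_{-\xi}\,\chi(|\xi|^{1/3}\hat\xi\cdot v)\,\beta$. Its support has measure $O(|\xi|^{-1/3})$, and $|v\cdot\xi|\lesssim|\xi|^{2/3}$ there. Hence
$$\|\Psi\|\lesssim|\xi|^{-1/6},\qquad\|(\mu-L_\rho)^\top\Psi\|\lesssim|\xi|^{1/2}.$$
On the other hand, continuity of hyperplane integrals gives
$$(\Psi,(\mu-L_\rho)Te_\xi)=i|\xi|^{2/3}\big(\Xi(\hat\xi)+o(1)\big).$$
Therefore $\|Te_\xi\|\gtrsim|\xi|^{1/6}$ for all large $\xi$ in an open cone.

*Bayes risk.* Take $k=\lceil k_0\rceil$ and reveal $y$ to the estimator. The likelihood factorizes over the supports of the $h_m$, so the signs are independent under the posterior. Flipping one sign changes the sample law by Kullback–Leibler divergence $O(nk^{-2s-d})=O(1)$. Hence, for each $y$, every sign has expected posterior variance at least $c>0$.

The Bayes risk for $Th$ in squared norm is therefore at least a constant times
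$$\mathbb E\sum_m\|Th_m\|^2=\mathbb E\|Th\|^2=c_0^2k^{-2s-d}\sum_\xi|\hat b(\xi/k)|^2\|Te_\xi\|^2\gtrsim k^{1/3-2s}.$$
The last step uses that $\hat b$ is a nonzero analytic function, so it cannot vanish on the whole cone. The linearization error is of smaller order. Both minimax risks are thus at least a constant times $k^{1/6-s}\asymp n^{-(s-1/6)/(2s+d)}$. ∎
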